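\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\poly}{\mathrm{poly}}

\title{Which Delays Stabilize a Formation?\\ A Threshold, Stability Windows, and NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formation of inertial agents with delayed proportional-derivative control can lose and regain stability several times as the delay grows. We fix the eight control gains, let the symmetric coupling network vary, and ask which sets of stabilizing delays can occur. The answer depends on a threshold delay $\tau_*\in[0,\infty]$, which we compute for all gains. In a compact range of delays above $\tau_*$, and away from finitely many exceptional delays, the closure of the stabilizing set has a number of components that is bounded over all networks. For rational data, the existence of a stabilizing delay in such a range is decidable in polynomial time. The threshold is zero for generic gains and positive for exactly five families. For three of these, two of which describe agents joined by undelayed springs, the behavior below $\tau_*$ is very different. Near any delay that stabilizes a single agent, the stability windows of a weighted chain can approximate any prescribed finite set, and the existence of a stabilizing delay is NP-complete for rational gains and weights given in binary. In particular, it is NP-hard to decide whether a linear system with one constant delay is stable for some value of that delay.
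\end{abstract}

\section{Introduction}

Vehicles, robots and power generators react to measurements that are already out of date. When the units have inertia, a longer lag need not be worse: an unstable formation can become stable again as the delay increases. The stabilizing delays then form a union of intervals, called stability windows or islands. Since a controller can always wait longer, it is useful to know where these windows lie.

For one second-order equation, stability switches have been understood since the work of Bhatt and Hsu \cite{BH} and Cooke and Grossman \cite{CG}. For a general linear system with one delay, the windows can be listed by following the crossings of characteristic roots \cite{OS}. Wang, Amann, Cao, Kurths and Yanchuk \cite{W25}, building on \cite{Y22,W24}, studied inertial agents that follow a virtual leader under delayed proportional-derivative (PD) control. For symmetric coupling they described the spectrum as a superposition $0_i\mathrm{I}_j\mathrm{II}_m\mathrm{U}_s$ of modes from four universality classes, and observed that the parameters of all modes lie on one straight line determined by the gains. Modes of class II are responsible for the repeated loss and recovery of stability. For some protocols a single Laplacian eigenvalue decides the stability of the network \cite{CJD}. B\"orner et al.\ \cite{B20} showed that, in a power grid with delayed frequency control, all eigenvalues have to be examined and several windows appear.

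These works determine the windows of a given network. We ask the converse question. \emph{If the gains, and hence the line of modes, are fixed, how complicated can the set of stabilizing delays be made by the choice of the network?} For symmetric coupling and compact ranges of positive delays, we obtain the following.
\begin{itemize}
\item The gains determine an explicit threshold $\tau_*$. It is positive exactly for three families of gains A, B, C and two marginal families M$_\pm$ (Theorem~\ref{thm:threshold}).
\item Above $\tau_*$, and away from finitely many delays, the closure of the stabilizing set has boundedly many components, whatever the size of the network. In any interval below $\tau_*$ on which a single agent is stable, there is no such bound. For the families A, B, C, the windows of a chain can locally approximate any finite set of such delays (Theorem~\ref{thm:shape}).
\item For rational gains, the existence of a stabilizing delay in a range above $\tau_*$ is decidable in polynomial time. For the families A, B, C, it is NP-complete as soon as the range contains a delay below $\tau_*$ that stabilizes a single agent (Theorem~\ref{thm:complexity}).
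\end{itemize}
The agents of Example~1 in \cite{W25}, joined by springs, belong to family B (Corollary~\ref{cor:example}). The hard instances have exponentially large weights, written with polynomially many digits. This is unavoidable unless $\mathrm{P}=\mathrm{NP}$ (Remark~\ref{rem:weak}).

The hardness results for delay systems known to us involve many independent delays \cite{TO} or switching delays \cite{JDD}. Likewise, the recent proofs that static output feedback stabilization is NP-hard \cite{ACNT,Lo} use a growing number of unknown gains. For one unknown gain, the Routh--Hurwitz inequalities can be solved in polynomial time. To our knowledge, hardness with a single constant delay as the only unknown is new. Our reduction uses the fact that simultaneous stability of class II modes is a problem of simultaneous Diophantine approximation, and NP-completeness of problems of that kind goes back to Lagarias \cite{La}. Our algorithms use Baker's theorem to compare numbers exactly, as is done for linear recurrences in \cite{OW}.

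Section~\ref{sec:model} recalls the model, and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:mode} treats a single mode and computes the threshold. Section~\ref{sec:coupled} contains the results on networks and the examples, and Section~\ref{sec:concl} lists what remains open.

\section{The linear model and its stabilizing delays}\label{sec:model}

Consider $N$ agents with coupling weights $a_{ij}=a_{ji}\ge0$ and Laplacian matrix $\bL$. In the model of \cite{W25}, each spatial component $\mathbf e(t)\in\mathbb R^N$ of the deviation from the target formation satisfies
\begin{equation}\label{eq:model}
\ddot{\mathbf e}(t)+(h_0+h\bL)\dot{\mathbf e}(t)+(k_0+k\bL)\mathbf e(t)
+(h_0^\tau+h^\tau\bL)\dot{\mathbf e}(t-\tau)+(k_0^\tau+k^\tau\bL)\mathbf e(t-\tau)=0 .
\end{equation}
The superscript $\tau$ is only a label. The gains $p_0=(k_0,h_0,k_0^\tau,h_0^\tau)$ couple each agent to the virtual leader, and $\overline p=(k,h,k^\tau,h^\tau)$ couple the agents to each other. We call $(p_0,\overline p)\in\mathbb R^8$ the \emph{controller} and keep it fixed.

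An eigenvalue $\lambda\ge0$ of $\bL$ gives a \emph{mode} with characteristic equation
\begin{equation}\label{eq:char}
A(\mu)+B(\mu)e^{-\mu\tau}=0,
\end{equation}
where $A(\mu)=\mu^2+(h_0+\lambda h)\mu+k_0+\lambda k$ and $B(\mu)=(h_0^\tau+\lambda h^\tau)\mu+k_0^\tau+\lambda k^\tau$. We define affine functions $K_\pm,H_\pm$ of $\lambda$ by
\[
A(\mu)\pm B(\mu)=\mu^2+H_\pm\mu+K_\pm .
\]

\begin{definition}
Let $T_\lambda$ be the set of $\tau>0$ for which all roots of \eqref{eq:char} have negative real part. The \textbf{stabilizing set} of the network is
\[
T(\bL)=\bigcap_{\lambda\in\operatorname{spec}\bL}T_\lambda .
\]
The connected components of these sets are called \textbf{windows}.
\end{definition}

Thus \eqref{eq:model} is exponentially stable at $\tau>0$ if and only if $\tau\in T(\bL)$. Since $0$ is an eigenvalue of $\bL$, the set $T(\bL)$ is contained in $T_0$, the stabilizing set of a single agent. All intervals of delays below have positive length unless stated otherwise, and $\|x\|$ denotes the distance from $x\in\mathbb R$ to $2\pi\mathbb Z$.

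\section{Preliminaries}\label{sec:prelim}

\subsection{Crossings of characteristic roots}

We use the following standard facts \cite{CG,CD,HV}. The roots of \eqref{eq:char} in the closed right half-plane are bounded, uniformly in $\tau\ge0$ and locally uniformly in the coefficients. The number of roots with positive real part changes only through crossings of the imaginary axis. In particular, the set $\{(\lambda,\tau):\tau\in T_\lambda\}$ is open.

A delay is \emph{critical} for a mode if there is a root $i\omega$ with $\omega\in\mathbb R$. In that case $\omega^2$ is a root of
\begin{equation}\label{eq:Phi}
\Phi(x)=(x-K_+)(x-K_-)+H_+H_-x,
\end{equation}
because $\Phi(\omega^2)=|A(i\omega)|^2-|B(i\omega)|^2$. If $\omega^2>0$ is a simple root of $\Phi$, then the roots $\pm i\omega$ are simple. As $\tau$ increases, they cross to the right if $\Phi'(\omega^2)>0$ and to the left if $\Phi'(\omega^2)<0$.

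\subsection{Chains with prescribed modes}

A \emph{chain} is a path graph with positive weights.

\begin{lemma}\label{lem:chain}
Let $\lambda_1,\dots,\lambda_r,\eta>0$. The chain of $2r$ agents with consecutive weights $\lambda_1/2$, $\eta/2$, $\lambda_2/2$, $\eta/2,\dots,\lambda_r/2$ has $r$ Laplacian eigenvalues in $[0,\eta]$. The other $r$ eigenvalues can be labelled so that the $l$-th lies in $[\lambda_l,\lambda_l+\eta]$.
\end{lemma}

\begin{proof}
Without the edges of weight $\eta/2$, the eigenvalues are $\lambda_1,\dots,\lambda_r$ and $r$ zeros. Those edges are disjoint, so they add a positive semidefinite matrix of norm at most $\eta$. Weyl's inequalities give the claim.
\end{proof}

\subsection{Algebraic and arithmetic tools}

A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals, and a semialgebraic function on an interval has one-sided limits in $[-\infty,\infty]$ \cite{BPR}.

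\emph{Kronecker's theorem} \cite{Ca}. Let $t_1,\dots,t_m\in\mathbb R$. Suppose that $x\in(\mathbb R/2\pi\mathbb Z)^m$ satisfies $\sum q_ix_i\equiv0$ for every integer relation $\sum q_it_i=0$. Then $x$ is a limit point of $\Omega\cdot(t_1,\dots,t_m)$ as $\Omega\to+\infty$. If the $t_i$ are linearly independent over $\mathbb Q$, then for each $\varepsilon>0$ every sufficiently long interval of values of $\Omega$ has an $\varepsilon$-dense image in the torus.

\emph{Baker's theorem} \cite{Ba}. The height of an algebraic number is the largest modulus of a coefficient of its minimal polynomial over $\mathbb Z$. Let $\zeta_1,\zeta_2,\zeta_3\ne0$ and $\beta_0,\dots,\beta_3$ be algebraic numbers that have height at most $2^s$ and generate a field of degree at most $s$, where $s\ge2$. Then, with principal logarithms, the number $\beta_0+\sum_{l=1}^3\beta_l\log\zeta_l$ either vanishes or has modulus at least $2^{-s^{C}}$. Here $C$ is an absolute, effectively computable constant.

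\section{The case of a single mode}\label{sec:mode}

\subsection{A phase criterion for stability}

If $K_+>0$ and $K_->0$, we write
\[
a=\sqrt{K_+},\qquad b=\sqrt{K_-},\qquad D=(a-b)^2-H_+H_- .
\]
A mode is called \emph{switching} if $K_+>0$, $K_->0$ and $D>0$. This is case a) of class II in \cite[Theorem~4.1]{W25}. The switching values of $\lambda$ form a relatively open semialgebraic set $\Lambda\subset[0,\infty)$. For $\lambda\in\Lambda$ we put
\begin{gather*}
\Delta=\sqrt D,\qquad \Omega=\sqrt{ab+D/4},\qquad \omega_1=\Omega+\Delta/2,\qquad \omega_2=\Omega-\Delta/2,\\
z=bH_--aH_++2i\Omega(a-b),\qquad w=bH_-+aH_++i\Delta(a+b),\\
\varphi=\arg z,\qquad \alpha=\arg w\in(0,\pi),\qquad g_\lambda(\tau)=\alpha+\Delta\tau/2 .
\end{gather*}
The proof below shows that $z\neq0$. The next lemma puts the classical switching analysis of \cite{CG} into a form suited to comparing many modes.

\begin{lemma}\label{lem:mode}
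\textnormal{(i)} For a switching mode,
\begin{equation}\label{eq:phase}
T_\lambda=\{\tau>0:\ \|\Omega\tau-\varphi\|>g_\lambda(\tau)\}.
\end{equation}
Its critical delays are the solutions of $\omega_1\tau\equiv\varphi-\alpha$ and of $\omega_2\tau\equiv\varphi+\alpha$ modulo $2\pi$.

\textnormal{(ii)} For any other mode, $T_\lambda$ is \textnormal{(a)} empty, or \textnormal{(b)} the open interval from $0$ to the first positive critical delay, or \textnormal{(c)} the set of all non-critical $\tau>0$, where the critical delays form a discrete set. Which case occurs is determined by the signs of $K_\pm$, $H_+$, $H_++H_-$, $K_+-H_+H_-$ and $D$.
\end{lemma}

\begin{proof}
If $K_\pm>0$, then $\Phi(\omega^2)=(\omega^2-ab)^2-D\omega^2$. For a switching mode we have $\omega_1\omega_2=ab$, and the roots of $\Phi$ are $\omega_1^2>\omega_2^2>0$.

Set $u=a^2/\omega_1-\omega_1$ and $v=b^2/\omega_1-\omega_1$. By \eqref{eq:Phi}, $uv+H_+H_-=0$. At $\mu=i\omega_1$,
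\begin{align*}
A+B&=\omega_1(u+iH_+),& z+w&=2(bH_--iav),\\
A-B&=\omega_1(v+iH_-),& z-w&=2(-aH_++ibu).
\end{align*}
Multiplying within each row and adding gives $Az+Bw=i\omega_1(b-a)(uv+H_+H_-)=0$. Since $D>0$, the real polynomial $B$ is not identically zero, so $|A(i\omega_1)|=|B(i\omega_1)|\ne0$. Hence $|z|=|w|\ne0$, and $i\omega_1$ is a root exactly when $e^{-i\omega_1\tau}=w/z$. Exchanging $\omega_1$ and $\omega_2$ in this computation replaces $w$ by $\overline w$. This gives the critical delays.

Let $n(\tau)$ be the number of multiples of $2\pi$ in the interval
\[
[\omega_2\tau-\varphi-\alpha,\ \omega_1\tau-\varphi+\alpha],
\]
which has center $\Omega\tau-\varphi$ and half-length $g_\lambda(\tau)$. When the right end passes a multiple of $2\pi$, a pair of roots crosses to the right. When the left end does so, a pair crosses to the left. At $\tau=0$ the characteristic function is $\mu^2+H_+\mu+K_+$, and
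\[
|w|(\cos\varphi-\cos\alpha)=\operatorname{Re}(z-w)=-2aH_+ .
\]
If $H_+>0$, then $n(0)=0$ and there are no unstable roots. If $H_+<0$, then $n(0)=1$ and there are two. If $H_+=0$, exactly one end is a multiple of $2\pi$ at $\tau=0$. For the right end, small $\tau>0$ gives $n=1$ and an unstable pair; for the left end it gives $n=0$ and stability. In all cases there are $2n(\tau)$ roots with positive real part at every non-critical $\tau>0$. At a critical delay $n(\tau)\ge1$. So the mode is stable exactly when $n(\tau)=0$, which is (i).

We turn to (ii). If $K_+\le0$, there is a real root $\mu\ge0$ for every $\tau$, and (a) holds.

Let $K_+>0\ge K_-$. Then $\Phi(0)\le0$, so $\Phi$ has at most one positive root, and $\Phi'>0$ there. If this root exists, all crossings go to the right, and we obtain (b) for $H_+>0$ and (a) otherwise. If it does not exist, there are no critical delays, and we obtain (c) for $H_+>0$ and (a) otherwise.

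Finally, let $K_\pm>0$ and $D\le0$. Then $|B|\le|A|$ on the imaginary axis, with equality at most at $\pm i\sqrt{ab}$. If $H_++H_-=0$, then $D\le0$ forces $B\equiv0$, the roots of $A$ are imaginary, and (a) holds. Otherwise $A$ has no imaginary roots. For non-critical $\tau$, the same is then true of $A+sBe^{-\mu\tau}$ for all $s\in[0,1]$, so the mode has as many unstable roots as $A$. This gives (c) if $H_++H_->0$ and (a) if $H_++H_-<0$.
\end{proof}

We record two consequences of \eqref{eq:phase} for switching modes. First,
\begin{equation}\label{eq:taubar}
T_\lambda\subset(0,\overline\tau(\lambda)),\qquad\text{where }\ \overline\tau(\lambda)=2(\pi-\alpha)/\Delta .
\end{equation}
Second, the stable delays whose phase $\Omega\tau-\varphi$ lies between two given consecutive multiples of $2\pi$ form an interval. Hence, if $\tau'<\tau''$ lie in different windows of $T_\lambda$, then
\begin{equation}\label{eq:gap}
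\tau'<\frac{\varphi+2\pi j}{\Omega}<\tau''\ \text{ for some }j\in\mathbb Z,
\qquad\text{and}\qquad \Omega(\tau''-\tau')>2g_\lambda(\tau').
\end{equation}

\subsection{The threshold delay}

By \eqref{eq:phase}, a mode with large $\Omega$ cuts the range $(0,\overline\tau)$ into many short windows. This suggests the following definition.

\begin{definition}
If $\Lambda$ contains all large $\lambda$ and $\Omega\to\infty$ as $\lambda\to\infty$, the \textbf{threshold} of the controller is $\tau_*=\lim_{\lambda\to\infty}\overline\tau(\lambda)$. Otherwise $\tau_*=0$.
\end{definition}

For $k>|k^\tau|$ we put
\begin{gather*}
\varkappa=\sqrt{k^2-(k^\tau)^2},\qquad \beta=(kk_0-k^\tau k_0^\tau)/\varkappa,\qquad d=kk_0^\tau-k^\tau k_0,\\
D_\infty=2k_0-2\beta+(h_0^\tau)^2-h_0^2 .
\end{gather*}
The controller is \emph{balanced} if
\begin{equation}\label{eq:balanced}
k>|k^\tau|,\qquad |h|=|h^\tau|,\qquad k-\varkappa=hh_0-h^\tau h_0^\tau .
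\end{equation}
It is \emph{elastic} if $k>0$ and $h=k^\tau=h^\tau=0$, that is, if the agents are joined by undelayed springs. The elastic controllers are exactly the balanced ones with $h=0$. For them $D_\infty=(h_0^\tau)^2-h_0^2$ and $d=kk_0^\tau$.

\begin{theorem}\label{thm:threshold}
The threshold is well defined. It is positive exactly for the following types of controllers.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|l|c}
\textnormal{type}&\textnormal{conditions}&\tau_*\\ \hline
\mathrm A&\textnormal{elastic, }\ |h_0^\tau|>|h_0|&2\arccos(-h_0/|h_0^\tau|)/\sqrt{D_\infty}\\
\mathrm B&\textnormal{elastic, }\ h_0=h_0^\tau=0,\ \ k_0^\tau\ne0&\infty\\
\mathrm C&\textnormal{balanced, }\ h>0,\ \ D_\infty>0&2\pi/\sqrt{D_\infty}\\
\mathrm M_+&\textnormal{balanced, }\ D_\infty=0\ne d,\ \textnormal{ and }h>0\textnormal{ or }h=0<h_0&\infty\\
\mathrm M_-&\textnormal{elastic, }\ h_0=-|h_0^\tau|<0,\ \ k_0^\tau\ne0&2/|h_0|
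\end{array}
\]
\end{theorem}

\begin{proof}
Suppose that $\Lambda$ contains all large $\lambda$ and $\Omega\to\infty$. The semialgebraic function $D$ has a limit at infinity. If this limit is infinite, then $\overline\tau\le2\pi/\Delta\to0$.

Suppose the limit is finite. Then $ab\to\infty$, and $2ab=K_++K_--H_+H_--D$ differs from a polynomial by a bounded function. So the polynomial $K_+K_-=(ab)^2$ has degree exactly two. As $K_\pm>0$ for large $\lambda$, this means $k>|k^\tau|$. Direct expansion gives $K_+K_-=(\varkappa\lambda+\beta)^2-d^2/\varkappa^2$. Therefore, for large $\lambda$,
\begin{equation}\label{eq:D}
D=\bigl((h^\tau)^2-h^2\bigr)\lambda^2+2\bigl(k-\varkappa-hh_0+h^\tau h_0^\tau\bigr)\lambda+D_\infty
+\frac{2d^2}{\varkappa^2(\varkappa\lambda+\beta+ab)} .
\end{equation}
This is bounded and eventually positive if and only if the controller is balanced and either $D_\infty>0$ or $D_\infty=0\ne d$. Conversely, these conditions imply that all large $\lambda$ lie in $\Lambda$ and that
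\begin{equation}\label{eq:Omega}
\Omega^2=\varkappa\lambda+O(1),\qquad \Delta\to\Delta_\infty:=\sqrt{D_\infty}.
\end{equation}

It remains to evaluate the limit of $\overline\tau$ under these conditions. We have $\alpha=\arg(E+i\Delta)$ with $E=(aH_++bH_-)/(a+b)$, and $a/b$ has a finite positive limit. If $h\ne0$, one of $H_\pm$ has slope $2h$ and the other is constant, so $E\to\operatorname{sgn}(h)\,\infty$. If $h=0$, then $a/b\to1$ and $E\to h_0$. Note also that $\overline\tau=(2/\Delta)\arctan(\Delta/|E|)\le2/|E|$ when $E<0$.

Thus $h<0$ gives $\tau_*=0$, while $h>0$ gives $\alpha\to0$ and type C or M$_+$. For $h=0$ and $D_\infty>0$ we get $\alpha\to\arccos(h_0/|h_0^\tau|)$, which is type A. For $h=0$ and $D_\infty=0\ne d$ there are three cases. If $h_0=0$, then $\alpha\equiv\pi/2$, which is type B. If $h_0>0$, then $\alpha\to0$, which is type M$_+$. If $h_0<0$, then $\overline\tau\to2/|h_0|$, which is type M$_-$.
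\end{proof}

For types A, B and C, the proof shows that $\alpha$ has a limit $\alpha_\infty\in[0,\pi)$, which is positive for types A and B. The semialgebraic function $e^{i\varphi}=z/|z|$ also converges. Hence, as $\lambda\to\infty$,
\begin{equation}\label{eq:limit}
\|\varphi-\varphi_\infty\|\to0,\qquad g_\lambda(\tau)\to g(\tau):=\alpha_\infty+\Delta_\infty\tau/2
\end{equation}
for some $\varphi_\infty$, locally uniformly in $\tau$. For these three types, $g(\tau)>0$ for all $\tau>0$, and $g(\tau)<\pi$ exactly when $\tau<\tau_*$. By continuity, every sufficiently large number is the frequency $\Omega$ of some mode.

\section{Stabilizing delays of coupled agents}\label{sec:coupled}

Throughout this section, $U$ denotes the open set $T_0\cap(0,\tau_*)$.

\subsection{The shape of the stabilizing set}

Let $I$ be a compact interval and let $s_1,\dots,s_m$ be distinct points of its interior. We say that $\{s_1,\dots,s_m\}$ is \emph{attainable in $I$} if, for every $\varepsilon>0$, there is a chain for which $T(\bL)\cap I$ has exactly $m$ components and the $i$-th lies in $(s_i-\varepsilon,s_i+\varepsilon)$.

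\begin{theorem}\label{thm:shape}
Fix a controller.

\textnormal{(i)} For each compact interval $I\subset(\tau_*,\infty)$ there is a finite set $F$ with the following property. For each compact interval $J\subset I\setminus F$, the number of components of the closure of $T(\bL)\cap J$ is bounded independently of $N$ and of the symmetric weights.

\textnormal{(ii)} For each compact interval $J\subset U$, this number is unbounded, even for $N=2$.

\textnormal{(iii)} For types \textnormal{A, B, C}, each point of $U$ lies in the interior of a compact interval $I\subset U$ such that every nonempty finite subset of the interior of $I$ is attainable in $I$.

\textnormal{(iv)} For types \textnormal{A} and \textnormal{B}, every nonempty finite subset of $T_0\cap(0,\tau_*/2)$ is attainable in every compact interval $I\subset(0,\infty)$ that contains it in its interior.
\end{theorem}

The last two statements rest on a lemma that we also need in Section~\ref{sec:complexity}.

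\begin{lemma}\label{lem:isolate}
Let the controller be of type \textnormal{A}, \textnormal{B} or \textnormal{C}, and let $I\subset(0,\infty)$ be a compact interval. Let $t_1,\dots,t_m\in U$ be interior points of $I$ that are linearly independent over $\mathbb Q$. Assume that
\begin{equation}\label{eq:X}
X:=q_0\,g(t)+\sum_{i=1}^m|q_i|\bigl(\pi-g(t_i)\bigr)-\pi>0
\end{equation}
whenever $t\in I\setminus\{t_1,\dots,t_m\}$ and $q_0t=\sum_{i=1}^mq_it_i$, where the $q_i$ are integers with $q_0\ge1$ and $\gcd(q_0,\dots,q_m)=1$.

Then for each $\varepsilon>0$ there are positive rationals $\lambda_1,\dots,\lambda_r$ and $\eta\le1$, and compact intervals $W_i\ni t_i$, with the following property. For any $\lambda_l'\in[\lambda_l,\lambda_l+\eta]$, the set $I\cap\bigcap_lT_{\lambda_l'}$ has exactly $m$ components. The $i$-th contains $W_i$, lies in $(t_i-\varepsilon,t_i+\varepsilon)$, and lies in $T_\lambda$ for every $\lambda\in[0,\eta]$.
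\end{lemma}

\begin{proof}
Put $g_i=g(t_i)$ and $\gamma=\min\{\min_Ig,\ \min_i(\pi-g_i)\}>0$. Call a switching mode \emph{admissible} if it is stable at $t_1,\dots,t_m$ and $g_\lambda>\gamma/2$ on $I$. Say that it \emph{rejects} $t$ if $\|\Omega t-\varphi\|<g_\lambda(t)$. Both conditions are open in $(\lambda,t)$.

\emph{Step 1: each $t\in I\setminus\{t_1,\dots,t_m\}$ is rejected by an admissible mode.} By \eqref{eq:limit}, it suffices to find a limit point $(x_1,\dots,x_m,y)$ of $\Omega\cdot(t_1,\dots,t_m,t)$ modulo $2\pi$ with
\[
|x_i-\varphi_\infty-\pi|<\pi-g_i\quad(i=1,\dots,m),\qquad |y-\varphi_\infty|<g(t).
\]
If $t$ is not in the rational span of the $t_i$, every point is a limit point. Otherwise all integer relations are multiples of $q_0t=\sum q_it_i$, and Kronecker's theorem requires only that $q_0y-\sum q_ix_i\in2\pi\mathbb Z$. On the displayed box, this linear form ranges over an open interval of half-length $X+\pi>\pi$. So it takes a value in $2\pi\mathbb Z$.

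\emph{Step 2: there is $s_0>0$ such that each point $t_i+s$ with $0<|s|\le s_0$ is rejected by an admissible mode with $\Omega|s|\le\gamma$.} Let $\sigma$ be the sign of $s$. For small $|s|$, the interval $[\gamma/(2|s|),\gamma/|s|]$ is long. By Kronecker's theorem it contains a frequency $\Omega$ with
\[
\|\Omega t_i-\varphi_\infty+\sigma(g_i+\gamma/4)\|\le\gamma/8,\qquad
\|\Omega t_l-\varphi_\infty-\pi\|\le\gamma/8\quad(l\ne i).
\]
Then $\|\Omega t_l-\varphi_\infty\|\ge g_l+\gamma/8$ for all $l$, including $l=i$. Since $\gamma/2\le\Omega|s|\le\gamma\le g_i$, we also have $\|\Omega(t_i+s)-\varphi_\infty\|\le g_i-\gamma/8$. As $s\to0$ we have $\Omega\to\infty$, so \eqref{eq:limit} gives the claim.

\emph{Step 3: selecting finitely many modes.} Decrease $s_0$ so that $s_0<\varepsilon$ and the intervals $[t_i-s_0,t_i+s_0]$ are disjoint and contained in $I\cap T_0$. By Step~1 and compactness, finitely many admissible modes reject all points of $I$ at distance at least $s_0$ from all the $t_i$. Choose $\delta\in(0,s_0)$ such that $\Omega\delta\le\gamma$ for these modes. By Step~2 and compactness, finitely many further admissible modes with $\Omega\delta\le\gamma$ reject all points with $\delta\le|t-t_i|\le s_0$.

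Each selected mode satisfies $\Omega\delta<2\min_Ig_\lambda$. By \eqref{eq:gap}, all of its stable delays in $[t_i-\delta,t_i+\delta]$ lie in the same window as $t_i$. Hence the delays in $I$ that are stable for all selected modes form exactly one interval around each $t_i$.

We have used finitely many strict inequalities on compact sets. They persist under small changes of the eigenvalues, as does stability on small fixed intervals $W_i$ around the $t_i$. So the eigenvalues can be taken rational, and any small $\eta$ is allowed. Finally, $[t_i-s_0,t_i+s_0]\subset T_\lambda$ for all small $\lambda\ge0$, by openness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
We begin with (i). The set $\Lambda$ is a finite union of intervals. Consider an end of one of them that does not belong to $\Lambda$, possibly $\lambda=\infty$. The frequency $\Omega$ has a limit at this end. If the limit is infinite, the end is $\lambda=\infty$, and \eqref{eq:taubar} gives $T_\lambda\cap I=\emptyset$ near it.

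If the limit is finite, choose a continuous branch of $\varphi$ near the end. It has a finite limit, because $e^{i\varphi}$ converges. Only finitely many of the functions $c_j=(\varphi+2\pi j)/\Omega$ take values in $I$ near the end. Each has a limit in $[-\infty,\infty]$. This is clear unless numerator and denominator both tend to zero, and in that case $c_j=(1+o(1))\sin\varphi/\Omega$, where $\sin\varphi/\Omega$ is semialgebraic. Let $F$ be the finite set of all these limits that lie in $I$, taken over all ends.

Let $J\subset I\setminus F$ be a compact interval. For $\lambda$ close to an end, $J$ meets at most one window of $T_\lambda$, by the above and the first part of \eqref{eq:gap}. On the remaining compact part of $\Lambda$, the continuous function $2\alpha/\Omega$ is at least some $c>0$. By the second part of \eqref{eq:gap}, for every switching mode, each component of $J\setminus T_\lambda$ contains an endpoint of $J$ or has length at least $c$. By Lemma~\ref{lem:mode}(ii), the same holds for the other modes, unless $J\setminus T_\lambda$ is finite. A union of such components has at most $|J|/c+2$ components. Removing finitely many points from a relatively open subset of $J$ does not change its closure. So the closure of $T(\bL)\cap J$ has at most $|J|/c+3$ components, and (i) follows.

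For (ii), take two agents with weight $\lambda/2$, so that $T(\bL)\cap J=T_\lambda\cap J$. For large $\lambda$ we have $g_\lambda<\pi$ on $J$. Then the delays with $\Omega\tau-\varphi\equiv\pi$ are stable, while those with $\Omega\tau-\varphi\equiv0$ have an unstable neighborhood. These delays alternate with spacing $\pi/\Omega\to0$, which gives (ii).

For (iii) and (iv), move the given points slightly to points $t_1,\dots,t_m$ that are linearly independent over $\mathbb Q$. By Lemmas~\ref{lem:isolate} and~\ref{lem:chain}, it is enough to verify \eqref{eq:X}. Among $q_1,\dots,q_m$, let $P_+$ be the sum of the positive terms and $P_-$ the sum of the moduli of the negative terms. Since $t>0$, we have $P_+\ge1$. Substituting $q_0g(t)=q_0\alpha_\infty+\frac12\Delta_\infty\sum q_it_i$ gives
\begin{equation}\label{eq:X2}
X=(q_0-1)\alpha_\infty+(P_+-1)(\pi-\alpha_\infty)+\sum_{q_i<0}|q_i|\,(\pi-\alpha_\infty-\Delta_\infty t_i).
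\end{equation}

In case (iv) we have $\alpha_\infty>0$, and $t_i<\tau_*/2$ implies $\Delta_\infty t_i<\pi-\alpha_\infty$. So all terms of \eqref{eq:X2} are nonnegative. They all vanish only if $q_0=P_+=1$ and $P_-=0$, which would make $t$ one of the $t_i$. Hence (iv) holds.

In case (iii), choose $I=[t_-,t_+]\subset U$ around the given point, so short that
\[
t_+<2t_-\qquad\text{and}\qquad t_-\bigl(\pi-g(t_+)\bigr)\ge\pi(t_+-t_-).
\]
If $P_-=0$, then $P_+=1$ would give $t=t_i/q_0$ with $q_0\ge2$, which lies outside $I$. So $P_+\ge2$ and $X>0$. If $0<P_-<P_+$, we use $\Delta_\infty t_i<2(\pi-\alpha_\infty)$ in \eqref{eq:X2} and obtain $X>(P_+-1-P_-)(\pi-\alpha_\infty)\ge0$. If $P_-\ge P_+$, then $t_-\le q_0t\le P_-(t_+-t_-)$. Hence $P_-(\pi-g(t_+))\ge\pi$, and $X>0$ by its definition in \eqref{eq:X}. This establishes (iii).
\end{proof}

\begin{remark}
The bound $\tau_*/2$ in (iv) cannot be raised in general. Take type A with $k_0>0$, $k_0^\tau=0$ and $h_0^\tau>|h_0|$. This includes the linearized frequency-control model of \cite{B20}, with a leader term added, when the delayed damping dominates. All modes are switching, with $\varphi=\pi$ and the same $\alpha$ and $\Delta$. Criterion \eqref{eq:phase} becomes $\|\Omega\tau\|<\Delta(\tau_*-\tau)/2$. By the triangle inequality, for every network,
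\[
t_1,t_2\in T(\bL),\quad t_1>t_2\ge\tau_*/2\qquad\Longrightarrow\qquad t_1-t_2\in T(\bL).
\]
So two windows above $\tau_*/2$ force stabilizing delays below $\tau_*/2$. For large $k_0$, the set $T_0$ does contain delays above $\tau_*/2$.
\end{remark}

\subsection{The complexity of finding a stabilizing delay}\label{sec:complexity}

Fix a rational controller and a compact interval $I\subset(0,\infty)$ with rational endpoints. We study the following decision problem in the Turing model.
\begin{quote}
$\SD(I)$: given a symmetric matrix of nonnegative rational weights, written in binary with total length $n$, decide whether $T(\bL)\cap I\ne\emptyset$.
\end{quote}
The problem is trivial if $I\cap T_0=\emptyset$. We exclude this case and put $t_I=\inf(I\cap T_0)$.

\begin{theorem}\label{thm:complexity}
\textnormal{(i)} The problem $\SD(I)$ is in \textnormal{NP}.

\textnormal{(ii)} If $t_I>\tau_*$, it is solvable in polynomial time.

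\textnormal{(iii)} If $t_I<\tau_*$ and the controller is of type \textnormal{A}, \textnormal{B} or \textnormal{C}, it is \textnormal{NP}-complete, even for chains.

\textnormal{(iv)} For type $\mathrm M_+$, it is solvable in time $n^{O(\log n)}$.
\end{theorem}

\begin{proof}
We first explain how to compute exactly. Each eigenvalue of $\bL$ is at most $2^{O(n)}$ and is algebraic, of degree at most $N\le n$ and height at most $2^{\poly(n)}$. Call a number \emph{simple} if it is obtained from one eigenvalue and the gains by a bounded number of field operations and square roots. Simple numbers have degree $O(N)$ and height at most $2^{\poly(n)}$. In polynomial time one can find the sign of a real simple number, and compute polynomially many digits of a simple number and of its logarithm \cite{BPR,Br}. So we can find which case of Lemma~\ref{lem:mode} applies to each mode. If case (ii)(a) occurs, the answer is no.

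Otherwise every critical delay has the form
\begin{equation}\label{eq:crit}
\tau=\frac{\log\zeta+2j\log(-1)}{i\omega},\qquad j\in\mathbb Z,
\end{equation}
where $\omega>0$ and $\zeta=-B(i\omega)/A(i\omega)$ are simple. Only indices $|j|\le2^{O(n)}$ will occur. Let $\tau,\tau'$ be two numbers of this form, possibly for different modes, and let $\rho$ be a rational with polynomially many digits. By Baker's theorem, each of $\tau-\rho$ and $\tau-\tau'-\rho$ is zero or has modulus at least $2^{-\poly(n)}$. Their signs can therefore be computed in polynomial time.

\medskip
\emph{Statement (i).} If $T(\bL)\cap I$ is nonempty, it contains an open interval whose endpoints are critical delays or endpoints of $I$. This interval has length at least $2^{-\poly(n)}$, so it contains a rational $\rho$ with polynomially many digits. We use $\rho$ as a certificate. For a switching mode, $\rho\notin T_\lambda$ if and only if
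\[
(\varphi-\alpha+2\pi j)/\omega_1\le\rho\le(\varphi+\alpha+2\pi j)/\omega_2
\]
for some integer $j$. If this holds for any $j$, it holds for an integer nearest to $(\Omega\rho-\varphi)/2\pi$. So a bounded number of comparisons with numbers of the form \eqref{eq:crit} suffices. The same is true for the other modes, by Lemma~\ref{lem:mode}(ii).

\medskip
\emph{Statement (ii).} Since $T(\bL)\subset T_0$, we may shrink $I$ and assume $I\subset(\tau_*,\infty)$. By \eqref{eq:taubar} and the definition of $\tau_*$, there is an integer $\Omega_0$ such that $T_\lambda\cap I=\emptyset$ for each switching mode with $\Omega>\Omega_0$. If such a mode is present, the answer is no. Otherwise, since $\omega_2<\omega_1<2\Omega$, each switching mode has a bounded number of critical delays in $I$. A mode of case (ii)(b) contributes one endpoint. A mode of case (ii)(c) removes only finitely many points from a relatively open subset of $I$ and can be ignored. We sort the $O(N)$ endpoints and intersect the corresponding unions of intervals.

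\medskip
\emph{Statement (iii).} We reduce from positive one-in-three satisfiability, which is NP-complete \cite[problem LO4]{GJ}. An instance is a list of equations $y_i+y_j+y_l=1$ in unknowns $y_1,\dots,y_m\in\{0,1\}$. All constants chosen below depend only on the controller and on $I$.

\emph{Confining the delay.} Choose a rational $t_1\in T_0$ in the interior of $I$ with $t_I<t_1<\min\{\tau_*,2t_I\}$, and put $g_1=g(t_1)\in(0,\pi)$. Choose an integer $Q\ge4$ such that
\[
\varrho:=2\pi/Q\le\min\{g_1,\pi-g_1\},\qquad\text{and put }\ \epsilon=\varrho/8 .
\]
Choose $\delta>0$ with $2\pi\delta/t_1\le\epsilon/4$ and $\Delta_\infty\delta/2\le\epsilon/4$.

We apply Lemma~\ref{lem:isolate} to the single point $t_1$ in the interval $[t_I,\max I]$, with accuracy $\delta$. Its hypothesis holds: $q_1=1$ would give $t=t_1/q_0\le t_1/2<t_I$, so $q_1\ge2$ and $X>0$ by \eqref{eq:X2}. We obtain a fixed list of eigenvalues, a number $\eta\le1$ and an interval $W\ni t_1$. The corresponding modes are stable on $W$, and they confine $T(\bL)\cap I$ to $|\tau-t_1|<\delta$. From now on $\tau$ lies in this range.

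\emph{Tests.} For a large integer $\nu$ and $c\in\mathbb R$, choose a rational $\theta\in[0,2\pi/t_1]$, depending only on $c$, with $\|\theta t_1-\varphi_\infty+c\|\le\epsilon/4$. The \emph{test} $(\nu,c)$ is an integer $\lambda$ within distance $1$ of $(\nu+\theta)^2/\varkappa$. By \eqref{eq:Omega}, each mode $\lambda'\in[\lambda,\lambda+1]$ has $\Omega=\nu+\theta+O(1/\nu)$. By \eqref{eq:limit} and the choice of $\delta$,
\[
\|(\Omega\tau-\varphi)-(\nu\tau-c)\|\le\epsilon/2+o(1),\qquad |g_{\lambda'}(\tau)-g_1|\le\epsilon/4+o(1)
\]
as $\nu\to\infty$, uniformly in $c$, $\tau$ and $\lambda'$. Hence there is $\nu_0$ such that for $\nu\ge\nu_0$ the mode is stable if $\|\nu\tau-c\|\ge g_1+\epsilon$, and unstable if $\|\nu\tau-c\|\le g_1-\epsilon$.

\emph{Filters.} Let $0<r\le\varrho/2+\epsilon$. The interval
\[
[\,c+r+g_1+\epsilon,\ c+2\pi-r-g_1-\epsilon\,]
\]
is nonempty, because $r+\epsilon<\varrho\le\pi-g_1$. Choose a finite subset that contains both endpoints and has spacing at most $g_1-\epsilon$. The \emph{filter} $[\nu,c,r]$ consists of the tests $(\nu,c')$ with $c'$ in this subset. The intervals of radius $g_1-\epsilon$ around these points $c'$ cover $[c+r+2\epsilon,\ c+2\pi-r-2\epsilon]$. Therefore
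\begin{equation}\label{eq:filter}
\|\nu\tau-c\|\le r\ \Longrightarrow\ \text{all modes of the filter are stable}\ \Longrightarrow\ \|\nu\tau-c\|<r+2\epsilon .
\end{equation}

\emph{The chain.} Fix an integer $G\ge\max\{\nu_0,\ 4\pi/|W|,\ 2\pi Q/\epsilon\}$ and put $\nu_i=G^i$. For each unknown $y_i$ take the two filters
\[
[Q\nu_i,\ 0,\ \epsilon]\qquad\text{and}\qquad[\nu_i,\ \varrho/2,\ \varrho/2+\epsilon].
\]
For each equation $y_i+y_j+y_l=1$ take the filter
\[
[\nu_i+\nu_j+\nu_l,\ \varrho,\ \epsilon].
\]
Apply Lemma~\ref{lem:chain}, with the above $\eta$, to all these tests together with the confining eigenvalues. The additional eigenvalues in $[0,\eta]$ give modes that are stable on $W$. Only three pairs $(c,r)$ occur. So each filter has a bounded number of tests, and the numbers $\theta$ come from a fixed finite set. Each test has $O(m)$ digits, and the chain is constructed in polynomial time.

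\emph{A solution gives a stabilizing delay.} Let $y$ solve the equations. Every interval of length at least $4\pi/\nu_i$ contains a compact interval of length $2\epsilon/(Q\nu_i)\ge4\pi/\nu_{i+1}$ on which
\begin{equation}\label{eq:digits}
\|\nu_i\tau-\varrho y_i\|\le\epsilon/Q .
\end{equation}
Starting from $W$, we obtain nested intervals, and hence a delay $\tau\in W$ that satisfies \eqref{eq:digits} for all $i$. This delay satisfies the first inequality of \eqref{eq:filter} for every filter. So $\tau\in T(\bL)\cap I$.

\emph{A stabilizing delay gives a solution.} Let $\tau\in T(\bL)\cap I$. Then $|\tau-t_1|<\delta$, so \eqref{eq:filter} applies. The first filter of $y_i$ gives $\|Q\nu_i\tau\|<3\epsilon$. Hence there is a residue $y_i$ modulo $Q$ with $\|\nu_i\tau-\varrho y_i\|<3\epsilon/Q<\epsilon$. The second filter then gives
\[
\|\varrho y_i-\varrho/2\|<\varrho/2+4\epsilon=\varrho,
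\]
so we may take $y_i\in\{0,1\}$. The filter of an equation gives $\|\varrho(y_i+y_j+y_l-1)\|<6\epsilon<\varrho$. Thus $y_i+y_j+y_l\equiv1$ modulo $Q$, and equality holds because $Q\ge4$. Together with (i), this shows NP-completeness.

\medskip
\emph{Statement (iv).} For type M$_+$, formulas \eqref{eq:D} and \eqref{eq:Omega} give $\Delta=O(1/\Omega)$ as $\lambda\to\infty$. The quantity $E$ from the proof of Theorem~\ref{thm:threshold} is eventually bounded below by a positive constant, so $\alpha\le\Delta/E=O(1/\Omega)$. For bounded $\lambda$, both $\Omega$ and $g_\lambda$ are bounded on $I$. Hence there is an integer $C\ge1$ such that $g_\lambda\le C/\Omega$ on $I$ for all switching modes. We handle the other modes as in (ii); at most they shorten $I$.

Let $V\subset I$ be an open interval and let $\ell\ge|V|$ be rational. Call a switching mode \emph{fast} if $\Omega\ell>1$ and \emph{slow} otherwise. A fast mode excludes a subset of $V$ of measure at most
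\[
\Bigl(\frac{\Omega\ell}{2\pi}+1\Bigr)\frac{2C}{\Omega^2}\le3C\ell^2 .
\]
A slow mode has at most two critical delays in $V$. So we can compute the at most $2N+1$ open subintervals of $V$ on which all slow modes are stable. If there are no fast modes, this decides whether $V$ contains a stabilizing delay. If one of the subintervals is longer than $\ell'=3CN\ell^2$, the fast modes cannot exclude all of it, and the answer is yes. Otherwise we repeat the procedure on each subinterval, with $\ell'$ in place of $\ell$.

We start by cutting $I$ into $O(N)$ pieces with $\ell=1/(6CN)$. The number $3CN\ell$ starts at $1/2$ and is squared at each level. Since all frequencies are at most $2^{O(n)}$, no mode is fast after $\log_2n+O(1)$ levels, and $\ell$ has $O(n)$ digits throughout. The total time is $(2N+1)^{O(\log n)}\poly(n)$, as claimed.
\end{proof}

\begin{remark}\label{rem:weak}
For every controller, $\Omega=O(1+\lambda)$. Listing all critical delays of the switching modes, as in (ii), therefore solves $\SD(I)$ in time polynomial in $n$ and the largest weight. In particular, the problem is polynomial for unweighted graphs, and the NP-completeness in (iii) is of the weak kind.
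\end{remark}

\subsection{Examples}

\emph{Agents without velocity information.} Example~1 of \cite{W25} has $p_0=(6,0,0.3,0)$. Here $\alpha=\varphi=\pi/2$, $\omega_1=\sqrt{6.3}$ and $\omega_2=\sqrt{5.7}$ at $\lambda=0$, so Lemma~\ref{lem:mode} gives
\[
T_0=\bigcup_{j=1}^{10}\Bigl(\frac{(2j-1)\pi}{\sqrt{5.7}},\ \frac{2j\pi}{\sqrt{6.3}}\Bigr)\subset(1,26).
\]
The agent is not asymptotically stable at $\tau=0$. So the interval $I=[1,26]$ contains every stabilizing delay of every network of such agents. Joining the agents by springs, $\overline p=(1,0,0,0)$, gives a controller of type B. Theorems~\ref{thm:shape}(iv) and~\ref{thm:complexity}(iii) now yield the following.

\begin{corollary}\label{cor:example}
Consider $\ddot{\mathbf e}(t)+(6+\bL)\mathbf e(t)+0.3\,\mathbf e(t-\tau)=0$ on weighted chains.

\textnormal{(i)} For any distinct $s_1,\dots,s_m\in T_0$ and any $\varepsilon>0$, some chain has exactly $m$ windows on the whole delay axis, with the $i$-th contained in $(s_i-\varepsilon,s_i+\varepsilon)$.

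\textnormal{(ii)} For rational weights given in binary, it is \textnormal{NP}-complete to decide whether some delay $\tau\ge0$ makes the system exponentially stable.

Consequently, given rational square matrices $A_0$ and $A_1$, it is \textnormal{NP}-hard to decide whether $\dot x(t)=A_0x(t)+A_1x(t-\tau)$ is exponentially stable for some $\tau\ge0$.
\end{corollary}

\emph{The same agents with velocity alignment.} The simulations in \cite{W25} couple these agents with $\overline p=(3,3,-0.5,0)$. Since $|h|\ne|h^\tau|$, the controller is not balanced and $\tau_*=0$. For this controller, the existence of a stabilizing delay is decidable in polynomial time on all symmetric networks with rational weights.

\emph{Delayed interaction.} The controller $p_0=(7,1,5,0)$, $\overline p=(5,1,3,1)$ has $\varkappa=4$, $\beta=5$ and $D_\infty=3$. It is of type C, with $\tau_*=2\pi/\sqrt3$. A single agent is stable for all small delays, because $\mu^2+\mu+12$ is a Hurwitz polynomial. So $U\ne\emptyset$, and the hard regime also occurs when the interaction itself is delayed.

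\section{Conclusions}\label{sec:concl}

Each switching mode of a formation imposes one condition on the phase $\Omega\tau$. The threshold $\tau_*$ marks the range of delays in which modes of arbitrarily high frequency can still be stable. Above it, a network of any size has only a limited influence on the stabilizing set in a compact range. Below it, for types A, B and C, the phase conditions can be combined to place windows near prescribed delays and to encode an NP-complete problem in the choice of a single delay.

Several cases remain open. We have not determined whether windows can be prescribed for the marginal types M$_\pm$. The complexity of $\SD(I)$ is not settled for type M$_-$ below the threshold, or in the boundary case $t_I=\tau_*$. For type M$_+$, the problem is not NP-complete unless all of NP is solvable in quasi-polynomial time, but we do not know whether it is polynomial. Unbounded ranges of delays matter when a single agent is stable for arbitrarily large delays, and they require a separate analysis. The same is true of non-symmetric coupling, where complex eigenvalues give each mode a second free parameter.

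\end{document}
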